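\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf The cost of assuming a single unmeasured confounder in sensitivity analysis for linear mediation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robustness value of a point estimate is the smallest common bound on the partial $R^2$'s of unmeasured confounding that allows the estimate to be reduced to zero. For a regression coefficient, one may compute it as if there were a single confounder. Zhang and Ding showed that this simplification can overstate the robustness of the Baron--Kenny indirect effect. We determine how large the overstatement can be for effects defined by linear regressions. For the Baron--Kenny indirect effect, the worst factor is exactly $\sqrt2$. For the serial effect through $n$ blocks of mediators, it is exactly $2\cos\{\pi/(n+3)\}$. For effects along arbitrary sets of paths through $n$ ordered scalar mediators, it has order $n^2$, with matching upper and lower bounds. Even an effect defined by deleting edges can have robustness value at least $1/3$ against one confounder and $O(n^{-2}\log^2n)$ against two. Finally, approximating the robustness value within a constant factor for all sets of paths requires a number of confounders proportional to $n$.
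\end{abstract}

\noindent{\bf Keywords}: causal inference; lower bound; omitted-variable bias; path-specific effect; robustness value

\section{Introduction}

\subsection{One confounder or several}

Sensitivity analyses often describe unmeasured confounding by one scalar variable. For a single least squares coefficient with partial $R^2$ sensitivity parameters, this entails no loss: a vector of confounders cannot create more bias than a scalar of the same strength \citep{hosman,ch,fz}. Mediation effects combine coefficients from several regressions, and a confounder that is worst for one regression need not be worst for another.

\citet{zd} develop a sharp sensitivity analysis for the approach of \citet{bk}. They find that the dimension of the confounder is irrelevant for the direct effect. It is also irrelevant for the indirect effect if the mediator is scalar or the exposure is randomized. Otherwise it can matter. They study the loss by simulation, in which the robustness value with a vector confounder is roughly three quarters of its scalar counterpart. They give no bound on this ratio, and they leave path-specific effects as a direction for future work. We study both the worst ratio and its behavior under that extension.

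Other related work includes \citet{sv}, who trace the bias from a single confounder through a linear structural equation model, and \citet{cinelli19}, who derive sensitivity curves in such models. For matched studies with several outcomes, \citet{fhz} show that it matters whether the outcomes share a confounder. To our knowledge, the worst ratio between robustness values for confounders of different dimensions has not been determined for mediation effects.

\subsection{Our contributions}

Write $\RV_d$ for the robustness value of the point estimate against at most $d$ confounders, and $\RV_\infty$ for the value without a restriction on dimension.

First, we prove $\RV_1\leq\sqrt2\,\RV_\infty$ for the Baron--Kenny indirect effect, for every nonsingular observed covariance matrix and every number of mediators. The constant cannot be improved once there are two mediators. This is the case $n=1$ of a result for serial mediation through $n$ blocks, with the sharp constant $2\cos\{\pi/(n+3)\}$.

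Second, we show that no such constant exists for general path-specific effects. With $n$ ordered scalar mediators and an arbitrary set of paths, we always have $\RV_1\leq(n+2)^2\RV_\infty$. We construct examples with $\RV_1\geq10^{-3}$ and $\RV_2=O(n^{-2})$, so the order is correct and is reached by adding just one confounder. We also give an effect defined by deleting edges, as in \citet{asp}, with $\RV_1\geq1/3$ and $\RV_2=O(n^{-2}\log^2n)$.

Third, we show that allowing a few more confounders does not solve the problem. Over arbitrary sets of paths, the worst ratio $\RV_d/\RV_\infty$ is at least a constant times $n/d$.

The comparison of scalars with vectors resembles Grothendieck-type inequalities. To first order in the strength of confounding, the bias with scalar mediators is a quadratic form with zero diagonal. For such forms, the worst gap between scalar and vector assignments has order $\log n$ \citep{ammn}. The much larger gap here comes from products of biases along a path. Our proofs borrow two classical ideas: randomized rounding of vector solutions, as in \citet{gw}, and the fact that a product of Lorentz boosts can be a rotation \citep{wigner}.

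\subsection{Overview for practitioners}

A Baron--Kenny robustness value computed with one confounder remains a valid lower bound for any number of confounders after division by $\sqrt2$. For a serial indirect effect, division by $2$ always suffices. For other sets of paths, no correction that is independent of the number of mediators works in general. These statements concern point estimates. We do not study robustness values for confidence intervals.

\subsection{Notation and definitions}

Let $x_0=a$ be a scalar exposure, $x_1,\ldots,x_n$ ordered mediators, and $x_{n+1}=y$ a scalar outcome. Each mediator may be a vector, called a block, except in Section \ref{sec:general}. Write $x=(x_0,\ldots,x_{n+1})$ and $x_{<i}=(x_0,\ldots,x_{i-1})$. Let $v_{\perp z}$ denote the population least squares residual of $v$ on $z$. We replace all variables by their residuals on the observed covariates and a constant. A confounder is any random vector $u$, possibly on an enlarged probability space, such that $(x,u)$ has a nonsingular covariance matrix. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $e_j$ for the $j$th standard basis vector.

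For $j<i$, let $B_{ij}$ be the coefficient of $x_j$ in the long regression of $x_i$ on $(x_{<i},u)$. Let $\tilde B_{ij}$ be its coefficient in the short regression on $x_{<i}$. These form strictly lower block triangular matrices $B$ and $\tilde B$.

\begin{definition}
A path is a sequence $0=i_0<i_1<\cdots<i_k=n+1$. The effect along a set $\Pi$ of paths is
$$\tau(u)=\sum_{(i_0,\ldots,i_k)\in\Pi}B_{i_ki_{k-1}}\cdots B_{i_1i_0}.$$
The observed effect $\tilde\tau$ is the same expression with $\tilde B$ in place of $B$.
\end{definition}

The Baron--Kenny indirect effect has $n=1$ and $\Pi=\{(0,1,2)\}$. We measure confounding by the matrix parameters of \citet{zd},
$$R_{v\sim u\mid z}=\cov(v_{\perp z})^{-1/2}\cov(v_{\perp z},u_{\perp z})\cov(u_{\perp z})^{-1/2}.$$
For scalar $v$, the squared norm of this matrix is the usual partial $R^2$.

\begin{definition}
The strength of $u$ is $\str(u)=\max_{0\leq i\leq n+1}\|R_{x_i\sim u\mid x_{<i}}\|^2$. Given the distribution of $x$, define
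$$\mathcal I_d(\rho)=\{\tau(u):\dim(u)\leq d,\ \str(u)\leq\rho\},\qquad
\RV_d=\inf\{\str(u):\dim(u)\leq d,\ \tau(u)\leq0\},$$
with $\inf\emptyset=1$. The case $d=\infty$ allows every finite dimension.
\end{definition}

We assume $\tilde\tau>0$ throughout; a negative effect is covered by changing the sign of $y$. Clearly $\RV_1\geq\RV_2\geq\cdots\geq\RV_\infty$. All these quantities depend only on the covariance matrix of $x$, so our results also apply to plug-in estimates.

\section{Omitted-variable bias in a sequence of regressions}\label{sec:ovb}

We need a joint description of the biases in all the regressions. Let $A=I-\tilde B$, and let $\eps=Ax$ collect the short residuals $\eps_i$. Multiplying each $x_i$ by $\cov(\eps_i)^{-1/2}$ preserves $\str(u)$ and multiplies $\tau(u)$ by a positive constant. We therefore assume $\cov(\eps)=I$.

For matrices $R_i$ of size $\dim(x_i)\times d$ with $\|R_i\|<1$, define
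\begin{equation}\label{eq:delta}
W_i=(I-R_i^\T R_i)^{-1/2},\qquad
\Delta_{ij}=R_iW_{i-1}\cdots W_jR_j^\T\quad(j<i),
\end{equation}
and set $\Delta_{ij}=0$ for $j\geq i$.

\begin{proposition}\label{prop:ovb}
(i) For every $d$-dimensional confounder, there are matrices $R_i$ with $\|R_i\|=\|R_{x_i\sim u\mid x_{<i}}\|$ such that $I-B=(I+\Delta)A$. Equivalently,
\begin{equation}\label{eq:B}
B_{ij}=\tilde B_{ij}-\Delta_{ij}+\sum_{j<l<i}\Delta_{il}\tilde B_{lj}.
\end{equation}

(ii) Every family $(R_i)$ with $\max_i\|R_i\|<1$ arises in this way.

(iii) The matrix $K=(I+\Delta)^{-1}$ satisfies $\|K\|\leq\{1-\str(u)\}^{-1/2}$ and
\begin{equation}\label{eq:K}
K_{ij}=-R_iW_{i-1}^{-1}\cdots W_{j+1}^{-1}W_jR_j^\T\quad(j<i).
\end{equation}
\end{proposition}

Parts (i) and (ii) are a sequential version of Theorem 2 of \citet{zd}. They allow us to identify a confounder with a freely chosen family $(R_i)$. Part (iii) shows that a block of $K$ lying entirely below the diagonal has rank at most $d$, and a norm bound that does not depend on $n$.

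\section{The Baron--Kenny approach and serial mediation}\label{sec:serial}

The serial indirect effect passes through every block in order:
\begin{equation}\label{eq:serial}
\tau(u)=B_{n+1,n}B_{n,n-1}\cdots B_{10}.
\end{equation}
By Proposition \ref{prop:ovb}, a confounder of strength at most $\rho$ changes each factor by a matrix of norm at most
$$\phi(\rho)=\frac{\rho}{(1-\rho)^{1/2}}.$$
This is the natural scale for the comparison. We set $\phi(1)=\infty$.

\begin{theorem}\label{thm:serial}
Consider \eqref{eq:serial} with $n\geq1$ blocks of arbitrary dimensions, and let $\lambda_n=2\cos\{\pi/(n+3)\}$.

(i) If $\rho,\rho'\in(0,1)$ and $\phi(\rho')=\lambda_n\phi(\rho)$, then $\mathcal I_\infty(\rho)\subseteq\mathcal I_1(\rho')$. Consequently,
$$\phi(\RV_1)\leq\lambda_n\phi(\RV_\infty),\qquad \RV_1\leq\lambda_n\RV_\infty.$$

(ii) For every $\rho_*\in(0,1)$, there is a sequence of Gaussian distributions with two-dimensional blocks along which $\RV_2\to\rho_*$, $\RV_\infty\to\rho_*$ and $\phi(\RV_1)\to\lambda_n\phi(\rho_*)$. In particular, the supremum of $\RV_1/\RV_\infty$ is $\lambda_n$.
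\end{theorem}

Theorem \ref{thm:serial}(i) covers the whole range of the effect. Every value produced by a vector confounder is also produced by a somewhat stronger scalar confounder. The constant is $\lambda_1=\sqrt2$ for the Baron--Kenny approach and increases to $2$ with the number of blocks.

The loss has a geometric explanation. A vector confounder can use one direction in a block to bias the incoming coefficient and another direction to bias the outgoing coefficient. A scalar confounder must use the same direction for both. The constant $\lambda_n$ comes from dividing its strength optimally between the two roles along the chain.

\section{General path-specific effects}\label{sec:general}

In this section all mediators are scalars, and the set of paths is arbitrary. Let $\kappa_d(n)$ be the supremum of $\RV_d/\RV_\infty$ over all observed distributions and sets of paths with at most $n$ mediators. Section \ref{sec:one} gives the order of $\kappa_1(n)$, Section \ref{sec:ladder} describes the examples, and Section \ref{sec:several} treats larger $d$.

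\subsection{The cost of a single confounder}\label{sec:one}

\begin{theorem}\label{thm:quadratic}
(i) For every set of paths through $n$ scalar mediators, $\RV_1\leq(n+2)^2\RV_\infty$.

(ii) There is an absolute constant $C$ such that, for every sufficiently large $n$ of the form $6m+2$, some Gaussian distribution and set of paths satisfy
$$\RV_1\geq10^{-3},\qquad \RV_2\leq C/n^2.$$
Hence $c\,n^2\leq\kappa_1(n)\leq(n+2)^2$ for all $n\geq1$, with an absolute constant $c>0$.
\end{theorem}

A common way to specify a path-specific effect is to delete some edges and keep all the remaining paths. Almost the same gap occurs in this smaller class.

\begin{theorem}\label{thm:edges}
For every sufficiently large even $n$, there is a Gaussian distribution with $n$ scalar mediators such that the effect along all paths avoiding the edges $x_1\to x_2,\ x_3\to x_4,\ldots,x_{n-1}\to x_n$ satisfies
$$\RV_1\geq\frac13,\qquad \RV_2\leq\left(\frac{200\log n}{n}\right)^2.$$
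\end{theorem}

In Theorem \ref{thm:edges}, a single confounder may explain a third of the residual variance of every variable without removing the effect. Two confounders remove it while jointly explaining a vanishing fraction of each residual variance. We have not optimized the numerical constants.

\subsection{Construction of the examples}\label{sec:ladder}

Both examples use the same unit. A \emph{ladder} from a variable $o$ to a variable $o'$ consists of variables $p_1,q_1,\ldots,p_m,q_m$, placed in this order between $o$ and $o'$, with
\begin{equation}\label{eq:ladder}
p_k=g\eps_o+\frac14\sum_{j<k}q_j+\eps_{p_k},\qquad
q_k=\frac14p_k+\eps_{q_k},\qquad
o'=g\eps_o+\frac14\sum_{j\leq m}q_j+\eps_{o'}.
\end{equation}
Here $g=5/4$, the errors are independent standard normal variables, and $a=\eps_a$. The error $\eps_o$ is a linear function of $o$ and earlier variables, so \eqref{eq:ladder} specifies the short regressions. We call the pair $(p_k,q_k)$ a \emph{stage} and the edge $p_k\to q_k$ a \emph{rung}.

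For Theorem \ref{thm:edges}, take one ladder from $a$ to $y$ and all paths that use no rung.

For Theorem \ref{thm:quadratic}(ii), join $o_0=a$, $o_1$, $o_2$ and $o_3=y$ by three consecutive ladders, and take $\Pi=\Pi_1\cup\Pi_2$. The set $\Pi_1$ contains the paths that visit both $o_1$ and $o_2$ and use no rung. The set $\Pi_2$ contains the paths that use at least one rung of the middle ladder and no other rung.

The proofs express the effect through a product of matrices, one for each stage. Under weak confounding of the $q_k$'s, these matrices are close to Lorentz boosts in $d$ spatial dimensions. With $d=1$, the exact matrices preserve a cone, which keeps the effect positive. With $d=2$, boosts in different directions can compose to a half turn. In the three-ladder example, this makes the contribution of $\Pi_2$ outweigh that of $\Pi_1$. Spreading a fixed sequence of boosts over order $n$ stages needs partial correlations of order $1/n$, and hence strength of order $1/n^2$.

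\subsection{How many confounders are needed?}\label{sec:several}

We always have $\RV_{n+2}=\RV_\infty$. Indeed, replace $u$ by a basis of the span of the linear predictions of the $n+2$ coordinates of $x$ from $u$. This preserves $x_{\perp u}$, and therefore $B$ and $\str(u)$. Proposition S5 of \citet{zd} gives a reduction of the same size for the Baron--Kenny approach. For general sets of paths, its order cannot be improved, even approximately.

\begin{theorem}\label{thm:dimension}
Let $\rho\in(0,1)$, and take integers $d\geq1$, $L\geq2$ and $D>3d(1-\rho)^{-1/2}$. There is a Gaussian distribution with $n=3DL$ scalar mediators, and a set of paths, such that
$$\RV_d\geq\rho,\qquad\RV_D\leq1/L.$$
\end{theorem}

Taking $\rho=3/4$ and $D=7d$ gives
$$\kappa_d(n)\geq\frac34\left\lfloor\frac{n}{21d}\right\rfloor\qquad(n\geq42d).$$
Thus a uniform constant-factor approximation requires $d$ to be proportional to $n$. Moreover, for any fixed $d$, an effect with enough mediators can have $\RV_d$ arbitrarily close to one and $\RV_\infty$ arbitrarily close to zero.

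The vector confounders constructed for Theorems \ref{thm:quadratic}--\ref{thm:dimension} all have $R_0=0$. The lower bounds therefore persist if the exposure is randomized, in contrast to the Baron--Kenny case.

\section{Illustrations}

\subsection{One active mediator and one irrelevant mediator}

Let the block $x_1=(m_1,m_2)^\T$ and the outcome follow
$$m_1=ba+\eps_{m_1},\qquad m_2=\eps_{m_2},\qquad y=bm_1+\eps_y,$$
where $b>0$, and $a$ and the errors are independent standard normal variables. A scalar confounder of strength at most $\rho$ gives the indirect effect
$$\tau=(be_1-tv)^\T(be_1-t'v)=b^2-b(t+t')v_1+tt',$$
with $\|v\|=1$ and $|t|,|t'|\leq\phi(\rho)$. The minimum over $v_1$ is at $v_1=\pm1$, where the expression factors. It follows that $\phi(\RV_1)=b$.

Now take two confounders with $R_0=(\rho/2)^{1/2}(1,1)$, $R_1=\rho^{1/2}I$ and $R_2=(\rho/2)^{1/2}(1,-1)$. When $\phi(\rho)=b/\sqrt2$, the two coefficient vectors become $b(1,-1)/2$ and $b(1,1)/2$, which are orthogonal. So the first inequality in Theorem \ref{thm:serial}(i) is an equality for every $b$. The worst case for the Baron--Kenny approach arises simply by including an irrelevant second mediator.

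\subsection{Numerical results of Zhang and Ding}

In their iron supplementation example, analyzed without using the randomization, \citet{zd} report $\RV_1=0.16$ for the indirect effect. Taking this value as exact, Theorem \ref{thm:serial} gives $\RV_\infty\geq0.116$ with no further optimization. Their computed value is $0.13$.

The typical ratio of about $3/4$ in their simulation is close to the worst possible ratio $1/\sqrt2\approx0.707$. A few cells of their Table S1 go beyond it; one reports averages of $0.119$ and $0.078$. Since $\RV_1\leq\sqrt2\,\RV_\infty$ holds in every sample and is preserved by averaging, these cannot both be averages of exact robustness values. Their grid search and their nonconvex optimization are possible sources of the discrepancy. The inequality thus also provides a check on numerical output.

\section{Discussion}

The cost of assuming one confounder is below a factor of two for serial mediation, and of order $n^2$ in the worst case over all sets of paths. The examples in Section \ref{sec:general} are extremal constructions with highly collinear mediators, and their causal interpretation relies on a linear structural model. They rule out uniform guarantees, but they do not describe typical data. It would be useful to know the worst ratio under a bound on the condition number of the observed correlation matrix.

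Two gaps remain. For effects defined by deleting edges, our upper and lower bounds differ by a factor of order $\log^2n$. For fixed $d\geq2$, we know only that the order of $\kappa_d(n)$ lies between $n$ and $n^2$.

\newpage
\appendix
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}\Large\bf Supplementary material\end{center}

Section \ref{app:lemmas} proves Proposition \ref{prop:ovb} and three lemmas for the ladder examples. Section \ref{app:theorems} proves the theorems.

\section{Proof of Proposition \ref{prop:ovb} and some lemmas}\label{app:lemmas}

We first record a recursive form of \eqref{eq:delta}. For any vector $\eta$,
\begin{equation}\label{eq:h}
(\Delta\eta)_i=R_ih_i,\qquad\text{where}\quad h_0=0,\quad h_{i+1}=W_i(h_i+R_i^\T\eta_i).
\end{equation}
If $\{(I+\Delta)\eta\}_i=0$, then
\begin{equation}\label{eq:free}
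\eta_i=-R_ih_i,\qquad h_{i+1}=W_i(I-R_i^\T R_i)h_i=W_i^{-1}h_i.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:ovb}]
For (i), define
$$z_0=\cov(u)^{-1/2}u,\qquad R_i=\cov(\eps_i,z_i),\qquad z_{i+1}=W_i(z_i-R_i^\T\eps_i).$$
By induction, $z_i$ is an invertible linear transformation of $u_{\perp x_{<i}}$ with identity covariance. Hence $R_i$ equals $R_{x_i\sim u\mid x_{<i}}$ times an orthogonal matrix. The fitted value in the long regression of $x_i$ is $(\tilde Bx)_i+R_iz_i$. Unrolling the recursion gives
$$R_iz_i=R_iW_{i-1}\cdots W_0z_0-(\Delta\eps)_i.$$
The first term is a linear function of $u$, so $B=\tilde B-\Delta A$.

For (ii), let $z_{n+2}$ be standard normal and independent of all observed variables. Define backward $z_i=R_i^\T\eps_i+W_i^{-1}z_{i+1}$. Each $z_i$ has identity covariance, is uncorrelated with $x_{<i}$, and satisfies $\cov(\eps_i,z_i)=R_i$. Take $u=z_0$. Its residual on $x$ is an invertible transformation of $z_{n+2}$, so $u$ is a confounder.

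For (iii), apply \eqref{eq:h} and \eqref{eq:free} to the columns of $K$ to obtain \eqref{eq:K}. The long residuals $\eps_i-R_iz_i$ are uncorrelated across $i$ and have covariances $I-R_iR_i^\T$. Stacked together, they equal $(I+\Delta)\eps_{\perp u}$. Therefore
$$\{1-\str(u)\}KK^\T\preceq\cov(\eps_{\perp u})\preceq I.$$
\end{proof}

For the ladders, consider a stage $(p,q)$, and write $r=R_p$ and $s=R_q$. Define a linear map $T(r,s):(f,h)\mapsto(f',h')$ on $\mathbb R\times\mathbb R^d$ by
\begin{equation}\label{eq:stage}
\omega=-sW_p(h-r^\T f),\qquad f'=f+\frac\omega4,\qquad
h'=W_q\left\{W_p^{-1}h+s^\T\left(\omega-\frac{f-rh}4\right)\right\}.
\end{equation}
Note that $T(0,0)=I$. For a ladder, let $\Lambda$ be the product of its stage maps, and let $P$ be the product of the matrices $W_i^{-1}$ over its $2m$ interior variables. In both products, later factors stand on the left. We index the blocks of $\Lambda$ by $0$ for $f$ and $1$ for $h$.

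\begin{lemma}\label{lem:transfer}
Consider consecutive ladders, and forbid the rungs in some of them. Fix a ladder endpoint $o$. Let $v_i$ be the sum of the products of long coefficients over all increasing sequences from $o$ to $x_i$ that avoid the forbidden rungs. The values at later endpoints follow from a state $(f,h)$ by these rules.
\begin{enumerate}
\item[(a)] The state entering the first ladder after $o$ is $(g,W_oR_o^\T)$.
\item[(b)] A ladder with forbidden rungs multiplies $(f,h)$ by $\Lambda$. A ladder with allowed rungs multiplies $h$ by $P$, whatever the value of $f$.
\item[(c)] If $(f,h)$ is the state at the end of a ladder with endpoint $o'$, then $v_{o'}=f-R_{o'}h$. The state entering the next ladder is $(-gR_{o'}h,W_{o'}^{-1}h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $v_o=1$ and $v_i=0$ before $o$. Put $\eta=Av$, and define $h_i$ by \eqref{eq:h}. After $o$, the coordinates of $(I-B)v=(I+\Delta)\eta$ vanish, except that the coordinate at the end of a forbidden rung $p\to q$ equals $-B_{qp}v_p$. Thus \eqref{eq:free} holds at all the other variables after $o$.

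In a ladder starting at $\bar o$, define the state after $k$ stages by $f=g\eta_{\bar o}+\sum_{j\leq k}v_{q_j}/4$, with $h$ equal to $h_i$ at the next variable $x_i$. Rule (a) follows from $\eta_o=1$. Rule (c) and the second part of (b) follow from \eqref{eq:ladder} and \eqref{eq:free}.

Consider a stage with a forbidden rung. Equations \eqref{eq:ladder} and \eqref{eq:free} give $v_p=f-rh$ and $h_q=W_p^{-1}h$. By \eqref{eq:B}, $B_{qp}=1/4-sW_pr^\T$. Hence $\eta_q=-sh_q-(1/4-sW_pr^\T)v_p$, and
$$v_q=v_p/4+\eta_q=-sW_p\{(I-r^\T r)h-r^\T(f-rh)\}=\omega.$$
Substituting $\eta_q=\omega-v_p/4$ in \eqref{eq:h} gives \eqref{eq:stage}.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $d=1$ and $\mathcal C=\{(f,h):f>0,\ |h|\leq f\}$.

(i) If $\str(u)\leq1/3$, every stage map sends $\mathcal C$ into itself. Moreover, $\Lambda_{00}>0$ and $|\Lambda_{ij}|\leq\Lambda_{00}$ for all $i,j$.

(ii) If $\str(u)\leq1/12$, then also $|P-\Lambda_{11}|\leq\Lambda_{00}$.
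\end{lemma}

\begin{proof}
Put $c_r=(1-r^2)^{1/2}$ and $c_s=(1-s^2)^{1/2}$. Then
\begin{equation}\label{eq:T}
T(r,s)=\begin{pmatrix}
1+rs/(4c_r)&-s/(4c_r)\\
(rs^2/c_r-s/4)/c_s&(c_r-s^2/c_r+rs/4)/c_s
\end{pmatrix}.
\end{equation}

For (i), changing $(r,s)$ to $(-r,-s)$ conjugates $T$ by $\mathrm{diag}(1,-1)$. It therefore suffices to check the image of $(1,1)$. With $\zeta=(1-r)/c_r\in(0,2)$, this image is
$$f'=1-s\zeta/4>0.7,\qquad h'=(c_rf'-s^2\zeta)/c_s.$$
The condition $|h'|\leq f'$ reads
$$(c_r-c_s)f'\leq s^2\zeta\leq(c_r+c_s)f'.$$
The right inequality holds because $s^2\zeta<2/3$ and $c_r,c_s>0.8$. For the left inequality, combine
$$c_r-c_s=\frac{s^2-r^2}{c_r+c_s}\leq\frac{s^2c_r^2}{c_r+c_s},\qquad
\frac{c_r^2f'}{\zeta}=c_r+rc_r-\frac{sc_r^2}4\leq c_r+\frac12+\frac14\leq c_r+c_s.$$
Thus $\Lambda$ preserves $\mathcal C$, and $\Lambda_{00}>0$. In the coordinates $(f+h,f-h)$, it is a matrix $\left(\begin{smallmatrix}\alpha&\beta\\\gamma&\delta\end{smallmatrix}\right)$ with nonnegative entries. Each $\Lambda_{ij}$ has the form $(\alpha\pm\beta\pm\gamma\pm\delta)/2$, with all signs positive for $\Lambda_{00}$. This proves (i).

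For (ii), let $t=r^2+s^2\leq1/6$. From \eqref{eq:T} and $(|r|+|s|/4)^2\leq5r^2/4+5s^2/16$,
$$c_rc_s\det T=1-s^2-(r-sc_r/4)^2\geq1-21t/16.$$
Also, $(c_rc_s)^3\leq\exp(-3t/2)\leq1-3t/2+9t^2/8\leq1-21t/16$. Hence $\det T\geq(c_rc_s)^2$, and so $\det\Lambda\geq P^2$. It follows that
$$\Lambda_{00}+\Lambda_{11}=\alpha+\delta\geq2(\alpha\delta)^{1/2}\geq2(\det\Lambda)^{1/2}\geq2P.$$
Together with $P>0$ and $\Lambda_{11}\leq\Lambda_{00}$, this gives (ii).
\end{proof}

For $v\in\mathbb R^2$, let $X(v)=\left(\begin{smallmatrix}0&v^\T\\v&0\end{smallmatrix}\right)$. The matrices $\exp X(v)$ are the Lorentz boosts. The next fact is classical, and we include a short proof.

\begin{lemma}\label{lem:rotation}
The matrix $\mathrm{diag}(1,-1,-1)$ is a finite product of boosts.
\end{lemma}

\begin{proof}
Boosts are symmetric, have determinant one, and preserve the form $f^2-\|h\|^2$ and the sheet $f=(1+\|h\|^2)^{1/2}$. The inverse of a boost is a boost. Let $G_\theta=\exp X(\theta e_1)\exp X(\theta e_2)$. There is a unique boost $H_\theta$, continuous in $\theta$, with the same first column as $G_\theta$. Then $H_\theta^{-1}G_\theta$ fixes $(1,0,0)^\T$ and is a rotation of $h$. It is the identity at $\theta=0$. It is not the identity for $\theta\ne0$, since $G_\theta$ is then not symmetric: the off-diagonal entries of its $h$ block are $\sinh^2\theta$ and $0$. The rotation angles given by products of boosts thus form a subgroup of the circle containing an interval. This subgroup is the whole circle.
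\end{proof}

\section{Proofs of Theorems \ref{thm:serial}--\ref{thm:dimension}}\label{app:theorems}

\subsection{Proof of Theorem \ref{thm:serial}}

Write $\lambda=\lambda_n$, $\Gamma_k=\tilde B_{k,k-1}$ and $E_k=R_kW_{k-1}R_{k-1}^\T$. By \eqref{eq:B},
\begin{equation}\label{eq:product}
\tau=(\Gamma_{n+1}-E_{n+1})\cdots(\Gamma_1-E_1),
\end{equation}
and $\|E_k\|\leq\phi(\rho)$ if $\str(u)\leq\rho$. Put $s_k=\sin\{k\pi/(n+3)\}$, so that $s_0=s_{n+3}=0$ and $s_k+s_{k+2}=\lambda s_{k+1}$.

\begin{proof}[Proof of (i)]
Fix $u$ of any dimension with $\str(u)\leq\rho$.

\emph{Step 1: reduction to rank one.} With the other factors fixed, \eqref{eq:product} has the form $z^\T(\Gamma_k-E_k)z'$. Multiply $E_k$ on the left and on the right by the orthogonal projections onto the spans of $z$ and $z'$. This preserves the value and does not increase $\|E_k\|$. Doing so for each $k$ in turn shows that $\tau(u)$ equals \eqref{eq:product} with
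$$E_k=\phi(\rho)\bar\mu_k\bar\nu_{k-1}^\T,\qquad\|\bar\mu_k\|,\|\bar\nu_{k-1}\|\leq1.$$
Set $\bar\mu_0=\bar\nu_{n+1}=0$. For $0\leq k\leq n+1$, define
$$\mu_k=\left(\frac{s_k}{\lambda s_{k+1}}\right)^{1/2}\bar\mu_k,\qquad
\nu_k=\left(\frac{s_{k+2}}{\lambda s_{k+1}}\right)^{1/2}\bar\nu_k.$$
Then $\|\mu_k\|^2+\|\nu_k\|^2\leq1$ and $E_k=\phi(\rho')\mu_k\nu_{k-1}^\T$.

\emph{Step 2: rounding one block.} Suppose $\|\mu\|^2+\|\nu\|^2\leq1$, and put $t=\nu^\T\mu\in[-1/2,1/2]$. Let $\xi=\pm1$ with probabilities $(1\pm t)/2$. Since
$$\|\mu\pm\nu\|^2\leq1\pm2t\leq(1\pm t)^2,$$
the vector $(\mu+\xi\nu)/(1+\xi t)$ lies in the unit ball. Given $\xi$, choose a random unit vector $v$ with this mean, supported on two opposite points. Then
\begin{equation}\label{eq:moments}
\mathbb E(v)=\mu,\qquad\mathbb E(\xi v)=\nu,\qquad\mathbb E\{(\xi v)^\T v\}=\mathbb E(\xi)=\nu^\T\mu.
\end{equation}

\emph{Step 3: a random scalar confounder.} Draw $(v_k,\xi_k)$ from Step 2 for $(\mu_k,\nu_k)$, independently over $k$. Set $R_k=(\rho')^{1/2}\xi_0\cdots\xi_{k-1}v_k$. By Proposition \ref{prop:ovb}(ii), each realization defines a scalar confounder of strength $\rho'$. Its effect is \eqref{eq:product} with $E_k$ replaced by $\phi(\rho')v_k(\xi_{k-1}v_{k-1})^\T$.

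Expand this product. In each term, the pair $(v_k,\xi_k)$ is either absent or enters linearly through exactly one of $v_k$, $\xi_kv_k$ and $(\xi_kv_k)^\T v_k$. By independence and \eqref{eq:moments}, taking expectations replaces $v_k$ by $\mu_k$ and $\xi_kv_k$ by $\nu_k$ in every term. The expected effect is therefore $\tau(u)$.

The set $\mathcal I_1(\rho')$ is the continuous image of a product of balls, so it is an interval and contains this finite average. The inequality for $\phi(\RV_1)$ follows. Finally, $\rho'\leq\lambda\rho$ because $\phi(\rho)/\rho$ is increasing.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\gamma_k=s_ks_{k+1}/(s_{n+1}s_{n+2})$ for $1\leq k\leq n+1$, and let $\delta=\phi(\rho_*)\sum_k\gamma_k$. For large $M$, take standard normal errors and
$$\Gamma_1=Me_1,\qquad\Gamma_k=M\,\mathrm{diag}(1,\gamma_{k-1}/\gamma_k)\quad(2\leq k\leq n),\qquad\Gamma_{n+1}=(\delta,M\gamma_n),$$
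with all other short coefficients zero. In the scalar blocks $0$ and $n+1$, read $e_1=e_2=1$. Expanding \eqref{eq:product} gives
\begin{equation}\label{eq:limit}
M^{-n}\tau=\delta-\sum_{k=1}^{n+1}\gamma_ke_2^\T E_ke_1+O(M^{-1}),
\end{equation}
uniformly over confounders of strength at most any fixed $\rho<1$.

Let $J$ be the matrix that swaps $e_1$ and $e_2$. The two-dimensional confounder with $R_0=\rho^{1/2}e_1^\T$, $R_k=\rho^{1/2}J^k$ for $1\leq k\leq n$, and $R_{n+1}=\rho^{1/2}e_2^\T J^{n+1}$ has $e_2^\T E_ke_1=\phi(\rho)$ for every $k$. Hence $\limsup_{M\to\infty}\RV_2\leq\rho_*$.

For a scalar confounder of strength at most $\rho$, put $\alpha_k=\rho^{-1/2}|e_2^\T R_k|$ for $k\geq1$ and $\beta_k=\rho^{-1/2}|e_1^\T R_k|$ for $k\leq n$. Set $\alpha_0=\beta_{n+1}=0$. Then $\alpha_k^2+\beta_k^2\leq1$ and $e_2^\T E_ke_1\leq\phi(\rho)\alpha_k\beta_{k-1}$. Moreover,
$$\sum_{k=1}^{n+1}s_ks_{k+1}\alpha_k\beta_{k-1}
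\leq\frac12\sum_{k=1}^{n+1}(s_{k+1}^2\alpha_k^2+s_k^2\beta_{k-1}^2)
\leq\frac12\sum_{k=1}^{n+2}s_k^2
=\frac1\lambda\sum_{k=1}^{n+1}s_ks_{k+1}.$$
So \eqref{eq:limit} is uniformly positive for large $M$ whenever $\phi(\rho)<\lambda\phi(\rho_*)$. Thus $\liminf_{M\to\infty}\phi(\RV_1)\geq\lambda\phi(\rho_*)$. Combining the two bounds with (i) gives the stated limits. Letting $\rho_*\to0$ gives the supremum.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quadratic}}

\begin{proof}[Proof of (i)]
A \emph{chain} $Q$ of size $k$ is a sequence of intervals $[j_1,i_1],\ldots,[j_k,i_k]$ with endpoints in $\{0,\ldots,n+1\}$ and
$$j_1<i_1\leq j_2<i_2\leq\cdots\leq j_k<i_k.$$
Write $\Delta^Q=\prod_l\Delta_{i_lj_l}$. By \eqref{eq:B}, the bias of the edge $j\to i$ involves only the entries $\Delta_{il}$ with $j\leq l<i$. Hence
$$\tau=\sum_QF_Q\Delta^Q,\qquad F_\emptyset=\tilde\tau,$$
where the coefficients $F_Q$ depend only on $\tilde B$ and $\Pi$. Fix $0<\rho<\RV_1$. We claim that every chain of size $k\geq1$ satisfies
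\begin{equation}\label{eq:coef}
|F_Q|\leq2^{k-1}\rho^{-k}\tilde\tau.
\end{equation}

Call an endpoint \emph{double} if two intervals of the chain share it, and \emph{simple} otherwise. For a scalar confounder, write $r_l=R_l$ and $w_l=W_l$. By \eqref{eq:delta}, $\Delta^Q$ is a product over indices $l$. The factor is $r_lw_l$ at a simple left endpoint, $r_l$ at a simple right endpoint, $r_l^2w_l$ at a double endpoint, $w_l$ strictly inside an interval, and $1$ elsewhere.

Fix $Q$, and draw the $r_l$ independently as follows.
\begin{itemize}
\item If $l$ is not an endpoint of $Q$, set $r_l=0$.
\item At a simple endpoint, let $r_l=\pm\rho^{1/2}$ with equal probabilities. Put $\psi_l=1/(r_lw_l)$ at a left endpoint and $\psi_l=1/r_l$ at a right endpoint.
\item At a double endpoint, let $r_l=0$ with probability $1/2$, and $r_l=\pm\rho^{1/2}$ with probability $1/4$ each. Put $\psi_l=-2/\rho$ if $r_l=0$, and $\psi_l=2/(\rho w_l)$ otherwise. Then $\mathbb E(\psi_lw_l)=0$ and $\mathbb E(\psi_lr_l^2w_l)=1$.
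\end{itemize}
Let $\psi$ be the product of the $\psi_l$ over the endpoints of $Q$. Then $|\psi|\leq2^{k-1}\rho^{-k}$ and $\mathbb E(\psi\Delta^Q)=1$.

Suppose $\mathbb E(\psi\Delta^{Q'})\ne0$ for a chain $Q'$. Every endpoint of $Q'$ must be an endpoint of $Q$. By symmetry of the $r_l$, the two chains have the same simple endpoints. These determine the union of the intervals, so the two unions agree. Each double endpoint of $Q$ is then either double in $Q'$ or strictly inside an interval of $Q'$. The latter is excluded by $\mathbb E(\psi_lw_l)=0$. Thus $Q'=Q$, and $F_Q=\mathbb E(\psi\tau)$.

Every nonempty chain has a simple endpoint, so $\mathbb E(\tau)=\tilde\tau$. Also, $\tau>0$ for every realization because $\rho<\RV_1$. Therefore $|F_Q|\leq\max|\psi|\,\mathbb E(\tau)$, which proves \eqref{eq:coef}.

Now let $N=n+2$, and let $u$ have any dimension and strength $t\leq\rho/N^2$. By \eqref{eq:delta},
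$$|\Delta_{ij}|\leq t(1-t)^{-N}\leq\frac{t}{1-Nt}\leq\frac{\rho}{N(N-1)}.$$
There are at most $\{N(N-1)/2\}^k/k!$ chains of size $k$. By \eqref{eq:coef},
$$|\tau(u)-\tilde\tau|\leq\frac{\tilde\tau}2\sum_{k\geq1}\frac1{k!}<\tilde\tau.$$
Hence $\RV_\infty\geq\rho/N^2$. Let $\rho$ increase to $\RV_1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Use the three ladders of Section \ref{sec:ladder}. Let $\Lambda^{(l)}$ be the matrix of ladder $l$, and let $P$ belong to the middle ladder. We write states as column vectors $(f;h)$. By Lemma \ref{lem:transfer}, the effect along $\Pi_1$ is $\tau_1\tau_2\tau_3$, where
$$\tau_l=(1,-R_{o_l})\,\Lambda^{(l)}\,(g;W_{o_{l-1}}R_{o_{l-1}}^\T).$$
The effect $\tau_*$ along $\Pi_2$ is the effect with the rungs forbidden in ladders $1$ and $3$, minus the effect with all rungs forbidden. Lemma \ref{lem:transfer} gives
\begin{align*}
h^{(1)}&=g\Lambda^{(1)}_{10}+\Lambda^{(1)}_{11}W_aR_a^\T,\\
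h^{(2)}&=(P-\Lambda^{(2)}_{11})W_{o_1}^{-1}h^{(1)}+g\Lambda^{(2)}_{10}R_{o_1}h^{(1)},\\
\tau_*&=(1,-R_y)\,\Lambda^{(3)}\,(-gR_{o_2}h^{(2)};W_{o_2}^{-1}h^{(2)}).
\end{align*}
Here $h^{(2)}$ is the difference between the two values of $h$ at the end of the middle ladder. The sets $\Pi_1$ and $\Pi_2$ are disjoint, so $\tau=\tau_1\tau_2\tau_3+\tau_*$. In particular, $\tilde\tau=g^3>0$.

\emph{One confounder.} Suppose $\str(u)\leq10^{-3}$, so that $|R_i|\leq|R_iW_i|\leq t:=0.032$. By Lemma \ref{lem:cone}(i), the state $\Lambda^{(l)}(g;W_{o_{l-1}}R_{o_{l-1}})$ lies in $\mathcal C$, and its first coordinate is at least $(g-t)\Lambda^{(l)}_{00}$. Thus $\tau_l\geq(1-t)(g-t)\Lambda^{(l)}_{00}$. Using both parts of the lemma,
$$|h^{(1)}|\leq(g+t)\Lambda^{(1)}_{00},\qquad
|h^{(2)}|\leq(1+gt)\Lambda^{(2)}_{00}|h^{(1)}|,\qquad
|\tau_*|\leq(1+t)(1+gt)\Lambda^{(3)}_{00}|h^{(2)}|.$$
Since $(1-t)^3(g-t)^3>1.6$ and $(g+t)(1+t)(1+gt)^2<1.5$, we have $\tau>0$. Hence $\RV_1\geq10^{-3}$.

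\emph{Two confounders.} Set $R_i=0$ except at the $q_k$'s. For a fixed $v\in\mathbb R^2$, \eqref{eq:stage} gives
$$T(0,-4v^\T/k)=I+X(v)/k+O(k^{-2}).$$
So $k$ consecutive stages with $R_q=-4v^\T/k$ contribute $\exp X(v)+O(1/k)$ to $\Lambda$. They contribute $I+O(1/k)$ to $P$.

By Lemma \ref{lem:rotation}, fix a representation of $\mathrm{diag}(1,-1,-1)$ as a product of $b$ boosts, and put $k=\lfloor m/b\rfloor$. Approximate these boosts in the middle ladder. Approximate $\exp X(2e_1)$ in the first ladder and $\exp X(-2e_1)$ in the third. Set $R_q=0$ in all unused stages. This confounder has strength $O(m^{-2})$. As $m\to\infty$,
$$\tau_1,\tau_3\to g\cosh2,\qquad\tau_2\to g,\qquad h^{(1)}\to g(\sinh2)e_1,\qquad h^{(2)}\to2g(\sinh2)e_1.$$
Therefore
$$\tau\to g^3\cosh^22-2g\sinh^22<0,$$
because $\tanh^22>0.9>g^2/2$. Hence $\RV_2\leq C/n^2$ for large $m$. The statement about $\kappa_1(n)$ follows because $\kappa_1$ is nondecreasing and at least one.
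\end{proof}

\subsection{Proof of Theorem \ref{thm:edges}}

\begin{proof}
Use one ladder with $m=n/2$. By Lemma \ref{lem:transfer}, $\tau=(1,-R_y)\Lambda(g;W_aR_a^\T)$. For a scalar confounder of strength at most $1/3$, the initial state is in $\mathcal C$. By Lemma \ref{lem:cone}(i), so is the final state. Hence $\tau>0$, and $\RV_1\geq1/3$.

For two confounders, let $n$ be large, and put
$$\sigma=\frac{200\log n}{n},\qquad\beta=\frac\sigma4,\qquad w=(1-\sigma^2)^{1/2},\qquad k=\left\lceil\frac{22\log(1/\sigma)}\sigma\right\rceil.$$
Then $4k+1\leq m$. Set $R_i=0$ except at the second variable of each stage. The initial state is $(g,0,0)$, and $\tau$ is the final value of $f$. In this proof, $h_1$ and $h_2$ denote the coordinates of $h$. A stage with $R_q=\mp\sigma e_j^\T$ acts by
$$T_j^\pm:(f,h_j)\mapsto(f\pm\beta h_j,\ wh_j\pm\beta f/w),$$
and leaves the other coordinate of $h$ unchanged. We use three phases.

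\emph{Phase 1.} Apply $T_1^+$ for $k$ stages. By Lemma \ref{lem:cone}(i), $0\leq h_1\leq f$ throughout, and $f$ is nondecreasing. Each stage satisfies $f'-h_1'\leq(1-\beta)(f-h_1)+(1-w)h_1$. So $z=1-h_1/f$ obeys $z'\leq(1-\beta)z+\sigma^2$. At the end, $z\leq\exp(-\beta k)+4\sigma\leq5\sigma$.

\emph{Phase 2.} Apply $k$ pairs of stages. Each pair is $T_2^-T_2^+$ or $T_2^+T_2^-$, chosen independently with equal probabilities. On $(f,h_2)$, the mean of a pair is $\mathrm{diag}(1-\beta^2/w,\ w^2-\beta^2/w)$. From now on we follow the mean state. It has $h_2=0$, the same $h_1$ as before, and $f$ multiplied by $(1-\beta^2/w)^k$. Thus $f>0$ and, for large $n$,
$$h_1/f\geq(1-5\sigma)(1+k\sigma^2/16)\geq1+10\sigma.$$

\emph{Phase 3.} Apply $T_1^-$ until the mean state has $f\leq0$. Each stage satisfies
$$h_1'-f'=(w+\beta)(h_1-f)-(1-w)(1+\beta/w)f.$$
For small $\sigma$, we have $w+\beta\geq1+\sigma/5$ and $(1-w)(1+\beta/w)\leq\sigma^2$. Now put $z=h_1/f-1$. If $z\geq10\sigma$ and $f,f'>0$, then $f'\leq f$ and
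$$z'\geq(1+\sigma/5)z-\sigma^2\geq(1+\sigma/10)z.$$
If $f$ stays positive for $k$ stages, then $z\geq10\sigma\exp(k\sigma/11)\geq10/\sigma$. The next stage gives $f'=f\{1-\beta(1+z)\}<0$. So this phase ends after a deterministic number of stages, at most $k+1$.

Set $R_q=0$ in the remaining stages. By linearity, $\mathbb E(\tau)\leq0$, so some realization of Phase 2 has $\tau\leq0$. Its strength is $\sigma^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dimension}}

\begin{proof}
Let $N=DL$. Partition $\{1,\ldots,N\}$ into $D$ classes of size $L$, and let $\chi(j)$ be the class of $j$. With standard normal errors, $a=\eps_0$ and a large $M$, define for $1\leq j\leq N$
$$x_j=M^ja+\eps_j,\qquad x_{N+j}=M^{N+1-j}x_j+\eps_{N+j},\qquad x_{2N+j}=\eps_{2N+j},$$
and
$$y=\frac N3M^{N+2}a+M\sum_{j=1}^Nx_{2N+j}+\eps_{n+1}.$$
Let $\Pi$ contain the direct path $a\to y$ and all paths
$$a\to x_j\to x_{N+j}\to\cdots\to x_{2N+i}\to y\qquad\text{with }\chi(i)=\chi(j),$$
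where the dots stand for any increasing sequence of intermediate variables, possibly empty. Then $\tilde\tau=NM^{N+2}/3>0$.

The entries of $\Delta$ are uniformly bounded over confounders of strength at most $\max(\rho,1/L)$. For these confounders, \eqref{eq:B} gives
\begin{align*}
B_{j0}&=M^j+O(M^{j-1}),& B_{N+j,j}&=M^{N+1-j}+O(1),\\
B_{n+1,2N+i}&=M+O(1),& B_{n+1,0}&=NM^{N+2}/3+O(M^N).
\end{align*}
It also gives $B_{ij}=-\Delta_{ij}$ for $N<j<i\leq3N$. Summing the products over all increasing sequences from $x_{N+j}$ to $x_{2N+i}$ therefore yields $K_{2N+i,N+j}$. Hence, uniformly,
\begin{equation}\label{eq:trace}
M^{-N-2}\tau=\frac N3+S+O(M^{-1}),\qquad S=\sum_{\chi(i)=\chi(j)}K_{2N+i,N+j}.
\end{equation}

Let $K_*=(K_{2N+i,N+j})_{1\leq i,j\leq N}$. Let $U$ be the $N\times D$ matrix whose columns are the class indicators divided by $L^{1/2}$. Then $U^\T U=I$ and $S=L\,\mathrm{tr}(U^\T K_*U)$. If $\dim(u)\leq d$ and $\str(u)\leq\rho$, Proposition \ref{prop:ovb}(iii) shows that $K_*$ has rank at most $d$ and norm at most $(1-\rho)^{-1/2}$. Thus
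$$|S|\leq Ld(1-\rho)^{-1/2}<N/3.$$

With $D$ confounders, take $R_{N+j}=R_{2N+j}=L^{-1/2}e_{\chi(j)}^\T$, and set all other $R_i$ to zero. The strength is $1/L$. If $\chi(i)=\chi(j)$, at most $2L-2$ variables of the same class lie between $x_{N+j}$ and $x_{2N+i}$. By \eqref{eq:K},
$$-K_{2N+i,N+j}\geq\frac1L\left(1-\frac1L\right)^{L-1}\geq\frac1{\mathrm eL}.$$
There are $DL^2$ such pairs, so $S\leq-N/\mathrm e<-N/3$. For sufficiently large $M$, \eqref{eq:trace} gives both $\RV_d\geq\rho$ and $\RV_D\leq1/L$.
\end{proof}

\end{document}
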